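# Near-Optimal Worker Selection for Every Crowd and Every Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In budget-limited crowdsensing, a requester buys samples from workers whose contexts, costs and capacities are known and whose abilities are not. For abilities that are $\alpha$-Hölder in an $M$-dimensional context, Li, Zhao, Yu, Cheng and Lv proved a regret bound of order $\tau_{\max}+\delta_{\min}^{-2}B^{M/(M+\alpha)}\ln B$. Here $B$ is the budget, $\tau_{\max}$ is the largest capacity, and $\delta_{\min}$ is a gap that can be arbitrarily small. We give a polynomial-time algorithm whose worst-case regret is $O((R^*+1)\log^3B)$ for every pool of workers and every budget, where $R^*$ is the minimax regret of that pool and that budget. This holds in any metric space of contexts, with a constant that depends only on the ratio of the costs. In the Hölder case, the algorithm lowers the exponent in the bound of Li et al. from $M/(M+\alpha)$ to $(M-\alpha)/(M+2\alpha)$. We also determine, up to logarithms, how the minimax regret of a random pool depends on its size and on the spread of its costs.

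**Index Terms:** multi-armed bandits, worker selection, crowdsensing, minimax regret.

## 1 Introduction

A crowdsensing platform often has more workers than it can afford to try, and each worker can supply only a few samples. It must therefore infer a worker's ability from the results of other workers with similar contexts.

Li et al. [1] formulated this task as a bounded knapsack problem with unknown values. Their algorithm, CAWS, learns one value for each cell of a uniform grid. For fixed smoothness parameters and a fixed cost range, their main theorem bounds the regret by a quantity of order
$$\tau_{\max}+\delta_{\min}^{-2}\,B^{\frac{M}{M+\alpha}}\ln B. \tag{1}$$
The parameter $\delta_{\min}$ is the gap in ability per unit cost between selected and unselected workers. In a large crowd it is typically tiny, and (1) can then exceed the trivial bound $B$.

Gap-free rates are known in special cases. With equal costs and unlimited capacities, the worst-case exponent is $(M+\alpha)/(M+2\alpha)$ [2], [3]. With equal costs, unit capacities, uniform contexts and a margin condition, faster rates are possible [4]. However, a requester sees the whole pool before spending anything, and pools differ greatly in difficulty. Small capacities limit the damage of a mistake. Cheap workers reveal information about expensive neighbors. A budget close to the total supply leaves little to decide. This leads to the question we study: *what is the smallest worst-case regret attainable for a given pool and a given budget, and can one efficient algorithm always come close to it?*

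We answer this question up to a polylogarithmic factor. Our contributions are as follows.

- We define a deterministic quantity $\Gamma$ that characterizes the minimax regret of every pool and budget within a factor $O(\log^3B)$, apart from an additive constant. A simple index algorithm has regret at most $\Gamma+1$ (Theorem 1). The factor does not depend on the number of workers, their capacities, or the dimension.
- The same algorithm satisfies (1) with the exponent $(M-\alpha)/(M+2\alpha)$. Its regret is logarithmic in $B$ when $\delta_{\min}$ and $\tau_{\max}$ are fixed. When costs are spread out and the total supply is $O(B)$, its regret is $O(B^{M/(M+\alpha)}(\ln B)^{\alpha/(M+\alpha)})$ with no gap parameter (Theorem 2).
- For random pools we obtain the minimax rate in closed form, up to logarithms (Theorem 3).

Sec. 2 gives the model and Sec. 3 the algorithm. Sec. 4 states and proves the results, with one lemma deferred to the Appendix. Sec. 5 discusses earlier work and Sec. 6 concludes.

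## 2 System Model and Problem Description

### 2.1 System Model

There are $N$ workers. Worker $i$ has a context $\phi_i$, an integer capacity $1\le\tau_i\le\tau_{\max}$, and a cost $c_i\in[1,\kappa]$ per sample. Each sample from worker $i$ gives an independent Bernoulli reward with unknown mean $\mu_i$, called the worker's *ability*.

We replace worker $i$ by $\tau_i$ identical *units*, each of which can be bought once. Let $\mathcal U$ be the set of units. The *density* of a unit is $\theta_u=\mu_u/c_u\in[0,1]$. For a function $b$ on $\mathcal U$, write $b(X)=\sum_{u\in X}b_u$ for a set $X$, and $b(x)=\sum_ub_ux_u$ for a vector $x$. The total supply is $W=c(\mathcal U)$. We assume $1\le B<W$, since the problem is otherwise trivial.

**Assumption 1.** A pseudometric $d$ on $\mathcal U$ is known, and it vanishes between units of the same worker. The abilities belong to
$$\mathcal F=\{\mu\in[0,1]^{\mathcal U}:\ |\mu_u-\mu_v|\le d(u,v)\text{ for all }u,v\}.$$

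We call $(\mathcal U,d,c)$ the *pool*, and write $\mathsf B(u,r)$ for the closed ball of radius $r$ about $u$.

The model of [1] is the *Hölder case*, in which $\phi_i\in[0,1]^M$ and $d(u,v)=L\|\phi_u-\phi_v\|^\alpha$ with $0<\alpha\le1$. (For $\alpha>1$, the Hölder condition on the cube forces constant abilities.) Every $\mu\in\mathcal F$ extends to the Hölder function $\min\{1,\min_u(\mu_u+L\|\phi-\phi_u\|^\alpha)\}$ on the cube. Our lower bounds therefore also hold in that model.

### 2.2 Problem Description

A policy knows the pool and $B$. It buys units one at a time, observes their rewards, and stops with a set $T$ such that $c(T)\le B$. It may randomize. Define
$$V(\mu)=\max\{\mu(x):x\in[0,1]^{\mathcal U},\ c(x)\le B\},\qquad \mathsf{Loss}(\mu,T)=V(\mu)-\mu(T).$$
The regret of a policy $\pi$ is $\mathsf{Regret}(\pi,\mu)=\mathbb E\,\mathsf{Loss}(\mu,T)$. The benchmark of [1] is the rounded-down fractional optimum, so our regret is at least theirs and exceeds it by at most one. The *minimax regret of the pool at budget $B$* is
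$$R^*=\inf_\pi\sup_{\mu\in\mathcal F}\mathsf{Regret}(\pi,\mu).$$

## 3 Algorithm

Our algorithm, *Envelope-based Worker Selection* (EWS), uses no partition. Every purchase opens a family of balls centered at the purchased unit, and each ball collects the rewards observed in it from then on.

Let
$$\ell=\lceil4\ln(4B)\rceil,\qquad \mathcal R=\{2^{-k}:k\in\mathbb Z,\ 0\le k\le\log_2(16B)\},$$
and note that $\log_2B\le\ell/2$. Let $u_t$ be the unit bought in iteration $t$. For $s<t$ and $r\in\mathcal R$, let $n_t(s,r)\ge1$ be the number of units among $u_s,\dots,u_{t-1}$ that lie in $\mathsf B(u_s,r)$. Let $\hat\mu_t(s,r)$ be their average reward. Put $U_1\equiv1$ and, for $t>1$,
$$U_t(u)=\min\left\{1,\ \min_{s<t,\ r\in\mathcal R}\left[\Big(\sqrt{\hat\mu_t(s,r)}+\sqrt{\ell/n_t(s,r)}\Big)^2+r+d(u,u_s)\right]\right\}. \tag{2}$$

> **Algorithm 1 (EWS).** For $t=1,2,\dots$:
> 1. Find an unbought unit $u$ that maximizes $U_t(u)/c_u$.
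> 2. If $c_u$ exceeds the remaining budget, stop.
> 3. Otherwise buy $u_t=u$ and observe its reward.

At most $B$ units are bought. Each iteration updates $O(B\ell)$ counters and evaluates $O(NB)$ distances. The function $U_t$ is a minimum of 1-Lipschitz functions, so it is 1-Lipschitz.

## 4 Analysis

The analysis rests on a description of the sets that EWS can end with. Such a set may contain a unit $z$ and omit a better unit $y$. This can happen only if the two are far apart and the set contains too few samples near $z$ to reveal the error.

**Definition 1.** A set $X\subseteq\mathcal U$ is *full* if $B-\kappa<c(X)\le B$. A full set is *plausible* for $\mu$ if every pair $z\in X$, $y\notin X$ with $\gamma=\theta_y-\theta_z>0$ satisfies
$$\text{(P1)}\quad d(y,z)\ge\gamma/2,\qquad\qquad \text{(P2)}\quad |X\cap\mathsf B(z,\gamma/32)|\le65\,\ell\,\theta_y/\gamma^2 .$$
Let $\Gamma(\mu)$ be the largest loss of a set that is plausible for $\mu$, and let $\Gamma=\sup_{\mu\in\mathcal F}\Gamma(\mu)$.

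The longest affordable prefix in order of decreasing density is plausible, so $\Gamma(\mu)$ is well defined.

We measure the loss of a full set $X$ by exchanging its worst units for the best units outside it. For $0<m\le\min\{c(X),W-c(X)\}$, define
$$f(m)=\min\{\nu:c(\{z\in X:\theta_z\le\nu\})\ge m\},\qquad g(m)=\max\{\nu:c(\{y\notin X:\theta_y\ge\nu\})\ge m\}.$$
Let $\Delta(m)=(g(m)-f(m))^+$, and let $\Delta(m)=0$ for larger $m$. This is a nonincreasing, left-continuous step function with values in $[0,1]$.

**Lemma 1.** *Every full set satisfies $\mathsf{Loss}(\mu,X)\le\kappa+\int_0^B\Delta(m)\,dm$.*

*Proof.* An optimal fractional solution is obtained from $X$ by removing cost $m_1$ and adding cost $m_2<m_1+\kappa$. Let $m'=\min\{m_1,m_2\}$. The value removed is at least $\int_0^{m'}f$. The value added is at most $\int_0^{m'}g+(m_2-m')$. ∎

For the comparison with (1), we recall the gap used in the proofs of [1]. Cut $[0,1]^M$ into $\lceil B^{1/(M+\alpha)}\rceil^M$ equal cubes and replace each ability by the average in its cube. Round down the greedy fractional solution of the resulting knapsack problem. Then $\delta_{\min}\le 1$ is the smallest difference in averaged density between a worker selected at least once and a worker not selected.

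### 4.1 Main Result

**Theorem 1.** *There is a constant $C$, depending only on $\kappa$, such that for every pool and every budget $1\le B<W$,*
$$\frac{\Gamma}{C\ell^3}-1\ \le\ R^*\ \le\ \sup_{\mu\in\mathcal F}\mathsf{Regret}(\mathrm{EWS},\mu)\ \le\ \Gamma+1 .$$
*In particular, the worst-case regret of EWS is at most $(C+1)\,\ell^3(R^*+1)$.*

We next give explicit rates in the Hölder case. For $0<\sigma\le1$, call the pool *$(\sigma,a)$-dispersed* if the following holds for every axis-parallel box $Q$ and every interval $I$. Among the $n_Q$ units with context in $Q$, at most $a(n_Q|I|/\sigma+\ell)$ have cost in $I$. This condition involves only known quantities.

**Theorem 2.** *In the Hölder case, the following bounds hold for every pool and every $\mu\in\mathcal F$, with $C$ depending only on $M,\alpha,L,\kappa$.*

*(a) The regret of EWS is at most $C\,\ell^{\frac{\alpha}{M+2\alpha}}B^{\frac{M+\alpha}{M+2\alpha}}$.*

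*(b) If $\delta_{\min}>0$, it is at most*
$$C\left(\tau_{\max}+\ell\cdot\min\Big\{\delta_{\min}^{-2}B^{\frac{M-\alpha}{M+2\alpha}},\ \delta_{\min}^{-1-M/\alpha}\Big\}\right).$$

*(c) If the pool is $(\sigma,a)$-dispersed, it is at most*
$$C\Big(\frac{\ell W}{\sigma B}\Big)^{\frac{\alpha}{M+\alpha}}B^{\frac{M}{M+\alpha}}.$$
*If, in addition, all abilities are at least $\mu_{\min}>0$, it is at most $C\,\ell^{\frac{2\alpha}{M+3\alpha}}(W/\sigma)^{\frac{M+\alpha}{M+3\alpha}}$. In (c), $C$ also depends on $a$ and, in the last bound, on $\mu_{\min}$.*

The next theorem shows that (a) and the first bound in (c) are tight up to logarithms. It concerns pools of the kind used in the synthetic experiments of [1].

**Theorem 3.** *Fix $M,\alpha,L,\tau_{\max}$. Take $N\ge3B$ workers with given capacities. Draw all contexts and costs independently and uniformly from $[0,1]^M$ and $[1,1+\sigma]$, where $0<\sigma\le1$. Put*
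$$\omega=\frac{N}{\sigma B},\qquad \Phi=\min\Big\{B^{\frac{M+\alpha}{M+2\alpha}},\ \omega^{\frac{\alpha}{M+\alpha}}B^{\frac{M}{M+\alpha}}\Big\}.$$
*With probability tending to one as $B\to\infty$, uniformly in $N$ and $\sigma$, the pool satisfies*
$$\frac{\Phi}{C\ell^3}\le R^*\le\sup_{\mu\in\mathcal F}\mathsf{Regret}(\mathrm{EWS},\mu)\le C\sqrt\ell\,\Phi,$$
*where $C$ depends only on the fixed parameters.*

### 4.2 Detailed Proof

Theorems 4 and 5 below give the two sides of Theorem 1. The value of $C$ may change from line to line.

**Theorem 4.** *For every $\mu\in\mathcal F$, the set bought by EWS is plausible with probability at least $1-1/B$. Hence $\mathsf{Regret}(\mathrm{EWS},\mu)\le\Gamma(\mu)+1$.*

*Proof.* **Confidence bounds.** Fix $s,n\le B$ and $r\in\mathcal R$, and condition on the history up to the choice of $u_s$. Let $\hat\mu$ be the average of the first $n$ rewards collected in $\mathsf B(u_s,r)$ from iteration $s$ on. If fewer are collected, pad the sequence with independent Bernoulli($\mu_{u_s}$) variables.

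Each term has conditional mean between $p_-=(\mu_{u_s}-r)^+$ and $p_+=\mu_{u_s}+r$. Therefore $\mathbb Ee^{\xi n\hat\mu}\le\exp(np_\pm(e^\xi-1))$ for $\pm\xi\ge0$. The resulting Chernoff exponent at level $x$ is $n[x\ln(x/p_\pm)-x+p_\pm]$, which is at least $n(\sqrt x-\sqrt{p_\pm})^2$. So, except with probability $2e^{-\ell}$,
$$\sqrt{p_-}-\sqrt{\ell/n}\le\sqrt{\hat\mu}\le\sqrt{p_+}+\sqrt{\ell/n}.$$
The total failure probability is at most $2B^2|\mathcal R|e^{-\ell}\le1/B$. Assume that no failure occurs. Then (2) gives $U_t\ge\mu$ for all $t$, and for all $s<t$ and $r\in\mathcal R$,
$$U_t(u)\le\Big(\sqrt{\mu_{u_s}+r}+2\sqrt{\ell/n_t(s,r)}\Big)^2+r+d(u,u_s). \tag{3}$$
Let $X$ be the final set. It is full by the stopping rule.

**Property (P1).** We claim that if $v$ is still unbought when $z$ is chosen, then
$$\theta_v\le\theta_z+2d(v,z). \tag{4}$$
If $c_v\ge c_z$, this follows from $\mu_v\le\mu_z+d(v,z)$. Otherwise, use $\mu_z\le U_t(z)$ and $U_t(z)/c_z\ge U_t(v)/c_v$ to get
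$$\theta_v-\theta_z\le U_t(z)\Big(\frac1{c_v}-\frac1{c_z}\Big)+d(v,z)\le\frac{U_t(z)-U_t(v)}{c_v}+d(v,z)\le2d(v,z).$$
This proves (4), and (P1) follows.

**Property (P2).** Note that $\gamma\le\theta_y\le1$. If $\gamma<1/B$, the right side of (P2) exceeds $B\ge|X|$. Otherwise put $r_0=\gamma/32$, and choose $r\in\mathcal R$ with $2r_0\le r<4r_0$.

Suppose $X\cap\mathsf B(z,r_0)$ has $n+1\ge2$ units. Let $u_s$ be the first of them to be bought and $u=u_t$ the last. Then $n_t(s,r)\ge n$, and (4) gives $\theta_u\le\theta_z+2r_0$.

Put $q=\theta_yc_u$. Since $y$ was available at time $t$, we have $U_t(u)\ge q$. Hence (3) gives
$$q-6r_0\le\big(\sqrt{\mu_u+6r_0}+2\sqrt{\ell/n}\big)^2.$$
On the other hand, $(q-6r_0)-(\mu_u+6r_0)\ge c_u(\gamma-14r_0)\ge c_u\gamma/2$. It follows that
$$2\sqrt{\ell/n}\ge\frac{c_u\gamma/2}{2\sqrt q}\ge\frac{\gamma}{4\sqrt{\theta_y}}.$$
Thus $n\le64\ell\theta_y/\gamma^2$, which implies (P2). The regret bound follows because the loss never exceeds $B$. ∎

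**Theorem 5.** *There are constants $C_0$ and $C$, depending only on $\kappa$, with the following property. If $X$ is plausible for some $\mu\in\mathcal F$ and $R=\mathsf{Loss}(\mu,X)\ge C_0\ell^3$, then $R^*\ge R/(C\ell^3)$.*

The proof perturbs $\mu$ near the poorly sampled units of $X$. These perturbations violate the Lipschitz condition, so we then multiply all abilities by a small factor $\zeta$. This restores the condition and makes the perturbations hard to detect. It also multiplies the loss of every set by exactly $\zeta$.

We use a standard change of measure. Let $\mathrm{kl}$ denote the Bernoulli relative entropy, and recall that
$$\mathrm{kl}(p,q)\le2(p-q)^2/q\qquad(0<q\le1/2). \tag{5}$$

**Lemma 2.** *Let $\mathcal E$ be a family of subsets of $\mathcal U$ that is closed under taking supersets. Suppose $\sum_{u\in T}\mathrm{kl}(\mu'_u,\mu''_u)\le1/2$ for every $T\notin\mathcal E$. Then the final set of any policy satisfies $\mathbb P_{\mu'}(T\in\mathcal E)+\mathbb P_{\mu''}(T\notin\mathcal E)\ge1/2$.*

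*Proof.* Stop the policy as soon as its set enters $\mathcal E$, before the last reward is revealed. The stopped transcript determines whether $T\in\mathcal E$. By the chain rule, the relative entropy between its two laws is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. ∎

*Proof of Theorem 5.* Take $C_0\ge128\kappa$. Let $m$ maximize $m\Delta(m)$, and put $\epsilon=\Delta(m)$ and $\lambda=g(m)$. Lemma 1 gives $R\le\kappa+1+\epsilon m\ln B$. Therefore
$$R\le\epsilon m\ell,\qquad 0<\epsilon\le\lambda\le1,\qquad m\ge128\kappa. \tag{6}$$

Maximality gives $\Delta(m/128)\le128\epsilon$. Since $f(m/128)\le\lambda\le g(m/128)$, we obtain
$$c(\{y\notin X:\theta_y>\lambda+128\epsilon\})\le\frac m{128},\qquad c(\{z\in X:\theta_z<\lambda-128\epsilon\})\le\frac m{128}. \tag{7}$$

Define
$$Y=\{y\notin X:\theta_y\ge\lambda\},\qquad \Lambda(\nu)=\{z\in X:\lambda-128\epsilon\le\theta_z\le\nu\},\qquad \Lambda=\Lambda(\lambda-\epsilon/2).$$
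Then $c(Y)\ge m$. Since $f(m)=\lambda-\epsilon$, (7) gives $c(\Lambda(\lambda-\epsilon))\ge m/2$.

Put $r=\epsilon/128$ and $n_0=260\ell\lambda/\epsilon^2$. Some unit outside $X$ has density exactly $\lambda$. So (P1), (P2) and the Lipschitz condition give, for every $z\in\Lambda$,
$$Y\cap\mathsf B(z,2r)=\emptyset,\qquad |X\cap\mathsf B(z,2r)|\le n_0,\qquad \mu\ge\lambda-129\epsilon\ \text{ on }\mathsf B(z,2r). \tag{8}$$

**Case 1: some $z\in\Lambda$ has $c(\Lambda\cap\mathsf B(z,r))\ge m/8$.** Set
$$b_u=\min\{1,(2-d(u,z)/r)^+\},\qquad t=\frac m{16\kappa},\qquad h=\frac{2R}t\le32\kappa\ell\epsilon,\qquad \mu^\pm=\mu\pm hb.$$
By (8), $m\le8\kappa n_0$. Thus $C_0\ell^3\le R\le2080\kappa\ell^2\lambda/\epsilon$. For large enough $C_0$ this forces $129\epsilon+h\le\lambda/2$. Consequently $0\le\mu^\pm\le3/2$ everywhere, and $\mu^\pm\ge\lambda/2$ wherever $b>0$. Both functions have Lipschitz constant at most $1+h/r\le C\ell$.

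Obtain a fractional solution $x'$ from $X$ by moving cost $m/8$ from $\Lambda\cap\mathsf B(z,r)$ to $Y$. Then $\mu(x')\ge\mu(X)=V(\mu)-R$ and $b(x')\le b(X)-2t$.

Let $\mathcal E=\{T:b(T)>b(X)-t\}$. For a feasible $T\in\mathcal E$,
$$\mathsf{Loss}(\mu^-,T)\ge\mu^-(x')-\mu^-(T)\ge ht-R=R.$$
For a feasible $T\notin\mathcal E$,
$$\mathsf{Loss}(\mu^+,T)\ge\mu^+(X)-\mu^+(T)\ge ht-R=R.$$

Take $\zeta=1/(C'\ell^3)$ with $C'$ large in terms of $\kappa$. Then $\zeta\mu^\pm\in\mathcal F$ and $\zeta\mu^\pm\le1/2$. Every $T\notin\mathcal E$ has $\sum_{u\in T}b_u^2\le b(X)\le n_0$. By (5),
$$\sum_{u\in T}\mathrm{kl}(\zeta\mu^-_u,\zeta\mu^+_u)\le16\zeta h^2n_0/\lambda\le C\zeta\ell^3\le1/2.$$
Lemma 2 now gives $R^*\ge\zeta R/4$.

**Case 2: there is no such $z$.** This case is settled by the following lemma, proved in the Appendix.

**Lemma 3.** *In the setting above, if $c(\Lambda\cap\mathsf B(z,r))<m/8$ for all $z\in\Lambda$, then $R^*\ge\epsilon m/(C\ell^2)$.*

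Together with (6), it gives $R^*\ge R/(C\ell^3)$. ∎

*Proof of Theorem 1.* By Theorem 5, every plausible set has loss at most $\ell^3\max\{C_0,CR^*\}$. This is the first inequality. The second is the definition of $R^*$, and the third is Theorem 4. ∎

*Proof of Theorem 2.* Put $D=M/\alpha\ge1$. For $0<\eta\le1$, the cube splits into at most $C\eta^{-D}$ boxes of $d$-diameter at most $\eta$. By Theorem 4, it suffices to bound the loss of a plausible set $X$.

Let $\lambda=\max_{y\notin X}\theta_y$. Apply (P2) in boxes of diameter at most $\gamma/32$. For every $\gamma>0$, this gives
$$c(\{z\in X:\theta_z\le\lambda-\gamma\})\le C_1\ell\lambda\gamma^{-D-2}. \tag{9}$$

If $\Delta\equiv0$, the loss is at most $\kappa$. Otherwise let $m_*\le B$ be the largest $m$ with $\Delta(m)>0$. For $m\le m_*$, (9) gives $\Delta(m)\le\lambda-f(m)\le(C_1\ell\lambda/m)^{1/(D+2)}$. Define $\eta$ by
$$\eta^{D+2}m_*=2C_1\ell\lambda. \tag{10}$$
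Then $\lambda-f(m_*/2)\le\eta$, and Lemma 1 yields
$$\mathsf{Loss}(\mu,X)\le\kappa+2\eta m_*\le\kappa+C\ell^{\frac1{D+2}}m_*^{\frac{D+1}{D+2}}. \tag{11}$$

(a) Use $m_*\le B$ in (11).

(b) Averaging over a grid cube changes each density by at most $\beta=LM^{\alpha/2}B^{-1/(D+1)}$. If $\delta_{\min}<4\beta$, the loss is at most $B\le C\delta_{\min}^{-D-1}$.

Otherwise let $G$ consist of all units of the workers selected in the definition of $\delta_{\min}$. Then $B-\kappa\le c(G)\le B+\kappa\tau_{\max}$. Every true density in $G$ exceeds every true density outside $G$ by at least $\delta_{\min}/2$.

If $G\subseteq X$, then $c(X\setminus G)\le\kappa$. If not, then $\lambda\ge\min_G\theta$, and (9) gives $c(X\setminus G)\le C\ell\delta_{\min}^{-D-2}$. In either case $c(G\setminus X)\le c(X\setminus G)+\kappa(\tau_{\max}+1)$.

Since $\Delta(m)=0$ once $m$ exceeds both $c(X\setminus G)$ and $c(G\setminus X)$, we have $m_*\le C(\tau_{\max}+\ell\delta_{\min}^{-D-2})$. By (11), the loss is at most $C(\tau_{\max}+\ell\delta_{\min}^{-D-1})$. The remaining bound in (b) follows by combining this with (a), because
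$$\min\{\delta_{\min}^{-D-1},B^{\frac{D+1}{D+2}}\}\le\delta_{\min}^{-2}B^{\frac{D-1}{D+2}}.$$

(c) We first show that
$$\lambda m_*/\eta\le CW/\sigma. \tag{12}$$
Fix a large constant $C_2\ge1$. If $\lambda\le C_2\eta$, then (12) follows from $m_*\le W$.

Otherwise $\eta\le1$. The units with density in $[\lambda-\eta,\lambda]$ have total cost at least $m_*/2$, since this interval contains $[f(m_*/2),f(m_*)]$. Each such unit satisfies $\mu_u\le\lambda c_u\le\mu_u+\kappa\eta$. Within one box of diameter at most $\eta$, their costs therefore lie in an interval of length $(1+\kappa)\eta/\lambda$. Summing the dispersion condition over the boxes gives
$$m_*\le C\Big(\frac{W\eta}{\sigma\lambda}+\ell\eta^{-D}\Big).$$
By (10), $\ell\eta^{-D}\le m_*/(2C_1C_2)$. For large $C_2$ this term is absorbed into the left side, which proves (12).

Now (10) and (12) give
$$(\eta m_*)^{D+1}=2C_1\ell\,(\lambda m_*/\eta)\,m_*^{D-1}\le C\ell\,(W/\sigma)B^{D-1}.$$
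If all abilities are at least $\mu_{\min}$, then $\lambda\ge\mu_{\min}/\kappa$, and they also give
$$(\eta m_*)^{D+3}=(2C_1\ell\lambda)^2(m_*/\eta)^{D+1}\le C\ell^2(W/\sigma)^{D+1}.$$
Substituting these in (11) completes the proof. ∎

*Proof of Theorem 3.* We take $\kappa=2$ and $D=M/\alpha$. We use the bound $\mathbb P(\xi\ge2\mathbb E\xi+t)\le e^{-t}$ for a binomial variable $\xi$.

**Upper bound.** If $N>B^2$, then $\Phi$ equals its first term and Theorem 2(a) applies.

Otherwise condition on the contexts. Boxes cut out at most $(N+1)^{2M}$ sets of workers. Divide $[1,1+\sigma]$ into $N$ equal pieces. Any subinterval $I$ is covered by one of at most $N^2$ runs of consecutive pieces, of length at most $|I|+2\sigma/N$. A union bound with $t=C\ell$ shows that the pool is $(\sigma,C)$-dispersed with probability tending to one. Since $W\le2\tau_{\max}N$, parts (a) and (c) of Theorem 2 give the upper bound.

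**Lower bound.** Let $\phi^{(1)}$ denote the first coordinate of a context, and put
$$\eta=\Phi/B=\min\{B^{-\frac1{D+2}},(\omega/B)^{\frac1{D+1}}\},\qquad \lambda=\min\{1/2,\ \omega\eta/128\},\qquad \mu_u=\lambda+\eta\phi_u^{(1)}.$$
For large $B$ we have $\mu\in\mathcal F$. Let $X$ be the longest affordable prefix of the units in order of increasing cost. It is full and independent of the contexts. It involves at least $B/(4\tau_{\max})$ workers, all among the $n=\lceil B\rceil$ cheapest. With probability tending to one, the following statements hold.

1. The $2n$ cheapest workers have cost at most $1+8/\omega$.
2. At least a fifth of the workers involved in $X$ have $\phi^{(1)}\le1/4$. At least a fifth of those ranked $n+1,\dots,2n$ have $\phi^{(1)}\ge3/4$.
3. Every $z\in X$ satisfies $|X\cap\mathsf B(z,\eta)|\le C(B\eta^D+\ell)$.

Consider a pair as in Definition 1. Since $c_y\ge c_z$, we have $\gamma\le\mu_y-\mu_z\le\min\{d(y,z),\eta\}$. This gives (P1).

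Next, $B\eta^D\le128\lambda/\eta^2$ and $\lambda/\eta^2\to\infty$. The count in statement 3 is therefore at most $32\ell\lambda/\eta^2$ for large $B$. Since $\theta_y\ge\lambda/2$, (P2) holds. So $X$ is plausible.

Finally, move cost $B/(20\tau_{\max})$ from the first group in statement 2 to the second. The gain per unit of cost is at least
$$\frac{\lambda+3\eta/4}{c_y}-\Big(\lambda+\frac\eta4\Big)\ge\frac\eta8-\frac{8\lambda}\omega\ge\frac\eta{16}.$$
Hence $\Gamma\ge\Phi/C$. Since $\Phi\ge\sqrt B$, Theorem 1 gives the lower bound for large $B$. ∎

### 4.3 Discussion

The bound (1) is summarized in [1] as $O(B^{M/(M+\alpha)}\ln B)$. Theorem 3 shows when this exponent is valid without a gap. If costs have constant spread and $3B\le N=O(B)$, it is the minimax exponent. As the pool grows or the costs become more alike, the exponent rises to $(M+\alpha)/(M+2\alpha)$. No policy can therefore satisfy the summarized bound with a constant that is uniform over pools and abilities. In the other direction, dispersed pools with $W/\sigma=O(B)$ and abilities bounded away from zero admit the exponent $(M+\alpha)/(M+3\alpha)$. This is smaller than $M/(M+\alpha)$ whenever $M>\alpha$.

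EWS does not use $\delta_{\min}$, $\sigma$ or $\Gamma$. Unlike CAWS, it uses an upper bound on $L$, but overestimating $L$ is inexpensive. Replacing $d$ by $Kd$, with $K\ge1$, increases $R^*$ by at most a factor $K$. To see this, multiply each reward by an independent Bernoulli($1/K$) variable and run a policy designed for $d$. If $L$ is unknown, one may therefore use $\ell$ in its place. Once $\ell\ge L$, the comparison with $R^*$ in Theorem 1 loses a factor $\ell/L$. Theorem 2 then holds with $\ell^{1+M/\alpha}$ in place of $\ell$, since only the number of boxes in its proof changes.

## 5 Related Work

Budget-limited bandits with known costs were studied by Tran-Thanh et al. [5], and capacities were added in [6], [7]. These works learn each arm separately. Li et al. [1] introduced contexts and the model used here. Vanchinathan et al. [8] select items without repetition under a budget when values are smooth with respect to a kernel. Ranking by an upper confidence bound divided by cost, as EWS does, appears in [5] and [8].

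The closest nonparametric work is Gaucher's [4]. For unit costs, unit capacities, uniform contexts and a budget proportional to $N$, she proves regret $\tilde O(B^{M/(M+2)})$ under Lipschitz and margin conditions, with a matching lower bound for $M=1$. Her margin condition restricts the unknown abilities. Our dispersion condition plays a related role but restricts only the known costs, and Theorem 1 needs neither.

Without costs or capacities, the exponent in Theorem 2(a) is classical [2], [3]. Kleinberg, Slivkins and Upfal [3] posed the question of optimality for each metric space. They determined the best asymptotic exponent, allowing instance-dependent constants. Theorem 1 addresses the analogous question at a fixed budget, with arbitrary costs and capacities. Bounds that depend on the reward function, again without capacities, are given in [9], [10].

Several of our tools are borrowed. Taking a Lipschitz envelope of confidence bounds over balls follows Slivkins [11]. The square-root form of the confidence bound goes back to Okamoto [12]. The Appendix uses region growing [13], and it combines Assouad's method [14] with the hidden-good-arm construction of [15]. To our knowledge, the new elements are the characterization by plausible sets, the conversion of any such set into a lower bound for the same pool and budget, and the rates that depend on cost dispersion.

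## 6 Conclusion and Future Work

One index algorithm is minimax optimal, up to a factor $O(\log^3B)$ and an additive term of the same order, for every pool and every budget. It improves the bound of [1] for every value of the gap, and it attains the minimax rate of random pools up to logarithms. We have not determined the best power of the logarithm, and we prove no lower bound matching the last estimate in Theorem 2(c). Extending the characterization to contexts that change over time also remains open.

## Appendix: Proof of Lemma 3

We keep the notation from the proof of Theorem 5, and put $\delta=\epsilon/(2\ell)$ and $w=r/(4\ell)$. We choose separated clusters in $\Lambda$ and raise the abilities near a random subset of them. A cluster may have a very large unused supply nearby, so we raise it with probability inversely proportional to the supply that raising would make attractive.

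**Step 1: separated clusters.** As $k$ runs from $0$ to $\ell$, the costs $c(\Lambda(\lambda-\epsilon+k\delta))$ lie in $[1,B]$. Since $2^\ell>B$, there is $\nu\in[\lambda-\epsilon,\lambda-\epsilon/2-\delta]$ with
$$c(\Lambda(\nu+\delta))\le2c(\Lambda(\nu)).$$

Starting from $\Lambda(\nu)$, repeat the following until no unit remains. Pick a remaining unit $z_j$. Take the least integer $k\ge0$ for which the remaining cost in $\mathsf B(z_j,4w(k+1))$ is at most twice the remaining cost in $\mathsf B(z_j,4wk)$. Let $Z_j$ be the remaining units in the smaller ball, and delete all units in the larger one.

Here $k\le\log_2B\le\ell/2$, so $Z_j\subseteq\mathsf B(z_j,r/2)$. Distinct clusters are more than $4w$ apart, and $\sum_jc(Z_j)\ge c(\Lambda(\nu))/2\ge m/4$. Define
$$A_j=\{u:d(u,Z_j)\le w\},\qquad A'_j=\{u:d(u,Z_j)\le2w\},\qquad O_j=\Lambda(\nu+\delta)\cap A'_j.$$
The sets $A'_j$ are disjoint and $A'_j\subseteq\mathsf B(z_j,r)$. Hence $\sum_jc(O_j)\le4\sum_jc(Z_j)$. By the hypothesis of the lemma, each $c(O_j)$ is less than $m/8$.

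Discard the clusters with $c(O_j)>8c(Z_j)$. They carry at most half of $\sum_jc(Z_j)$. Since $Z_j\subseteq O_j$, the others satisfy $\sum_jc(O_j)\ge m/8$. Keep these one at a time until that sum first reaches $m/8$. From now on $j$ ranges over the kept clusters, and $Z=\bigcup_jZ_j$. We have
$$\sum_jc(O_j)\le m/4,\qquad c(Z)\ge m/64. \tag{13}$$

**Step 2: a base instance.** Let
$$\mu^0_u=\mu_u+128\kappa\epsilon\cdot\min\{1,(d(u,Z)/w-1)^+\}.$$
Thus $\mu^0=\mu$ on each $A_j$, and densities rise by at least $128\epsilon$ outside $\bigcup_jA'_j$. Define the *core*
$$\mathcal C=(X\setminus Z)\cup\{y\notin X:\theta_y>\lambda+128\epsilon\},$$
and put $m_0=m/128\ge1$ and $\bar\lambda=\lambda+256\kappa\epsilon$. We record three facts.

(i) *We have $c(\mathcal C)\le B-m_0$, and every unit outside $\mathcal C$ has $\mu^0$-density at most $\bar\lambda$.* This follows from (7), (13) and the definition of $\mu^0$.

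(ii) *The units with $\mu^0$-density at least $\nu+\delta$ have total cost at least $B$.* A unit of $X\cup Y$ can fall below this level only if it lies in some $O_j$ or has $\theta_u<\lambda-128\epsilon$. By (6), (7) and (13), the other units of $X\cup Y$ cost at least $B-\kappa+m-m/4-m/128\ge B$.

(iii) *Every unit of $A_j\setminus\mathcal C$ has $\mu^0$-density at most $\nu+\delta/2$, and $|A_j\cap\mathcal C|\le n_0$.* Units of $Z_j$ have density at most $\nu$. By (P1), units of $A_j\setminus X$ have density at most $\nu+2w\le\nu+\delta/2$. In particular $A_j\cap\mathcal C\subseteq X$, so (8) gives the count.

**Step 3: the prior.** Put $H=512\kappa^2\epsilon$ and $b_j(u)=(1-d(u,Z_j)/w)^+$. For a set $S$ of clusters, let
$$\mu^S=\mu^0+H\sum_{j\in S}b_j.$$
The functions $b_j$ have disjoint supports, so their sum equals their maximum. Hence $\mu^S$ has Lipschitz constant at most $C\ell$ and takes values in $[0,C]$.

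For $0\le k\le\ell$, let $P_j(k)$ be the set of units in $A_j\setminus\mathcal C$ whose density under $\mu^{\{j\}}$ exceeds $\bar\lambda+k\delta$. On $Z_j$ that density is at least $\lambda-128\epsilon+H/\kappa\ge\bar\lambda+128\epsilon$. So $Z_j\subseteq P_j(k)$. Set
$$n_j(k)=\min\{c(P_j(k)),m_0\},\qquad q_j=\frac{m_0\,c(Z_j)}{8\,c(Z)}.$$
Then $\sum_jq_j=m_0/8$, and $q_j\le\min\{c(Z_j),m_0\}/8\le n_j(k)/8$.

Each sequence $n_j(k)$ is nonincreasing and lies in $[1,B]$. So $n_j(k+1)<n_j(k)/2$ holds for at most $\ell/2$ values of $k<\ell$. By averaging, we can fix $k<\ell$ such that the set $J=\{j:n_j(k+1)\ge n_j(k)/2\}$ satisfies
$$\sum_{j\in J}q_j\ge m_0/16. \tag{14}$$

Write $n_j=n_j(k)$. Form $S\subseteq J$ by including each $j$ independently with probability $p_j=q_j/n_j\le1/8$. Call a set of clusters *light* if its values $n_i$ sum to at most $m_0/4$. By Markov's inequality, $S\setminus\{j\}$ is light with probability at least $1/2$.

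**Step 4: two bounds on the loss.** Say that a set $T$ *probes* $j$ if $c(T\cap(A_j\setminus\mathcal C))>q_j$. Fix $S$ and a feasible $T$.

If $T$ probes some $j\notin S$, then by (iii) it spends more than $q_j$ on units of $A_j$ with density at most $\nu+\delta/2$. Since $\mu^S\ge\mu^0$, (ii) shows that all such spending can be moved to unbought units of density at least $\nu+\delta$. Hence
$$\mathsf{Loss}(\mu^S,T)\ge\frac\delta2\sum_{j\in J\setminus S}q_j\,\mathbb I(T\text{ probes }j). \tag{15}$$

Next, let $I$ be the set of $j\in S$ such that $S\setminus\{j\}$ is light and $T$ does not probe $j$. We claim that
$$\mathsf{Loss}(\mu^S,T)\ge\frac\delta4\sum_{j\in I}n_j. \tag{16}$$

Suppose $j_0\in I$. By (i), the units outside the core with density above $\bar\lambda+k\delta$ all lie in $\bigcup_{i\in S}P_i(k)$. For $i\in S\setminus\{j_0\}$, lightness gives $n_i<m_0$, so $c(P_i(k))=n_i$. Therefore $T$ spends at most
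$$c(\mathcal C)+m_0/4+q_{j_0}\le B-m_0/2$$
on these units and the core together. So at least $m_0/2$ of the budget is unspent or spent at density at most $\bar\lambda+k\delta$.

For each $j\in I$, the unbought part of $P_j(k+1)$ costs at least $n_j/2-q_j\ge n_j/4$. Also $\sum_{j\in I}n_j/4\le(m_0/4+m_0)/4<m_0/2$. We can thus move cost $n_j/4$ into every $P_j(k+1)$ with $j\in I$ at once, gaining at least $\delta$ per unit of cost. This proves (16).

**Step 5: indistinguishability.** Take $\zeta=1/(C'\ell)$ with $C'$ large in terms of $\kappa$. Then $\zeta\mu^S\in\mathcal F$ and $\zeta\mu^S\le1/2$ for all $S$.

For $j\notin S$, the instances $\zeta\mu^S$ and $\zeta\mu^{S\cup\{j\}}$ differ only where $b_j>0$. At such a unit, (5) and (8) bound the relative entropy by
$$\frac{2\zeta H^2b_j(u)^2}{\mu_u+Hb_j(u)}\le\frac{2\zeta H^2}{\mu_u+H}\le\frac{2\zeta H^2}\lambda .$$
By (iii), a set that does not probe $j$ has at most $n_0+q_j\le(1+\kappa)n_0$ units in $A_j$. Its total relative entropy is therefore at most $C\zeta\ell\le1/2$. Lemma 2 gives, for every policy,
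$$\mathbb P_{\zeta\mu^S}(T\text{ probes }j)+\mathbb P_{\zeta\mu^{S\cup\{j\}}}(T\text{ does not probe }j)\ge1/2. \tag{17}$$

**Step 6: conclusion.** Draw $S$ from the prior and run any policy on $\zeta\mu^S$. Averaging (15) and (16) gives
$$\mathsf{Loss}(\zeta\mu^S,T)\ge\frac{\zeta\delta}8\sum_{j\in J}\mathbb I(S\setminus\{j\}\text{ is light})\Big[q_j\,\mathbb I(j\notin S,\ T\text{ probes }j)+n_j\,\mathbb I(j\in S,\ T\text{ does not probe }j)\Big].$$
We have $(1-p_j)q_j\ge7q_j/8$ and $p_jn_j=q_j$. By (17), the bracket has conditional expectation at least $7q_j/16$ given $S\setminus\{j\}$. With (14), we conclude that
$$R^*\ge\frac{\zeta\delta}8\cdot\frac12\cdot\frac7{16}\cdot\frac{m_0}{16}\ge\frac{\epsilon m}{C\ell^2}. \qquad\blacksquare$$
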